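\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\mean}[1]{\langle #1\rangle}

\title{Optimal screening of new inmates in a prison with recidivism:\\ when periodic campaigns outperform constant coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the screening of new inmates in a SIS (susceptible-infected-susceptible) model of a prison to which former inmates return after an exponentially distributed time. We assume a perfectly sensitive test, a fully effective treatment, a fixed cost per screened inmate, a basic reproduction number above one, and a positive inflow of infections acquired elsewhere. Without returns, optimal policies are known to switch at most twice. With returns, we prove that the least long-run cost is attained by permanent screening, by no screening, or by a periodic policy with one full campaign per period. The periodic policy is strictly best on an open, possibly empty, interval of screening costs, and we give explicit conditions for this interval to be empty and to be nonempty. Inside it, the number of switches of finite-horizon optimal controls grows linearly with the horizon. Outside its closure (or away from one critical cost, if it is empty), that number is bounded. The long-run saving over the best constant coverage is at most $25\%$, and this bound is sharp.
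\end{abstract}

\noindent\textbf{Keywords:} SIS model, recidivism, optimal periodic control, bang-bang solution, turnpike, health in prisons

\section{Introduction}

Infections acquired in prison do not stay there. Released inmates carry them into the community, and part of that community is later imprisoned again. Transmission models linking the two populations are reviewed in \cite{ndeffo}, and the spillover of tuberculosis is studied in \cite{mabud}. Screening and quarantine in systems of connected prisons are considered in \cite{ching,gani}. For a prison that tests inmates on arrival, this circulation means that the prevalence found at the entry point depends on its own past decisions.

Gajardo, Riquelme and Vicencio \cite{GRV} formulated entry screening as an optimal control problem for a scalar SIS equation, in which the prevalence among new inmates is a given constant. They proved that optimal controls have no singular arcs and switch at most twice, whatever the horizon \cite[Propositions 1 and 2]{GRV}. Hence there is at most one screening campaign: once stopped, screening is never resumed. The role of prisons as reservoirs motivates their work, but their model has no path by which an infection can come back.

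Our objective is to decide whether it can be optimal to stop screening and later resume it when former inmates do return. We add one linear equation to their model, for the prevalence among returning inmates. We keep their assumptions on the test, the treatment and the reproduction number, and we charge a fixed cost per screened inmate. The answer is that it can be optimal to stop and resume forever.

The question belongs to optimal periodic control. The frequency test of \cite{bittanti} detects small oscillations that improve an interior steady state, whereas here the best steady states use extreme values of the control. Approximately optimal periodic solutions of infinite-horizon problems are constructed in \cite{colonius}. Artstein and Bright \cite{AB} showed that planar problems have, under general conditions, an optimal periodic solution, possibly stationary and possibly using relaxed controls. Their theorem does not tell which case occurs or what the control looks like. Optimal periodic controls for scalar dynamics, with prescribed period and mean input, are described in \cite{BRT,GR}. In our problem the state is planar, and both the period and the mean input are free.

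We obtain three results. First, the least long-run cost is always attained by permanent screening, by no screening, or by a periodic bang-bang control with one campaign per period. The last policy saves at most one quarter of the cost of the best constant coverage, and this fraction is sharp (Theorem \ref{thm:long}).

Second, there is a threshold for periodic screening (Theorem \ref{thm:when}). Consider the steady state without screening, and let $\theta$ be the share of infected new inmates who are former inmates. Let $\theta$ vary while the total prevalence among new inmates is held fixed, at a value not above the prevalence inside. Then periodic screening is strictly optimal for some screening cost if and only if $\theta>\theta^*$, where
\[
\frac{\kappa}{\kappa+\beta r_0}\le\theta^*<\frac{\kappa}{\kappa+\beta r_1}.
\]
Here $\beta$ is the contact rate, $1/\kappa$ is the mean return time, and $r_0$, $r_1$ are the endemic prevalences under no screening and full screening. The model of \cite{GRV} is the case $\theta=0$.

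Third, every finite-horizon optimal control is bang-bang. In the periodic regime its number of switches grows linearly with the horizon, and its trajectory spends all but a bounded time near finitely many optimal cycles (Theorem \ref{thm:finite}). This is a periodic turnpike property, of the kind studied in \cite{samuelson,zanon}.

The main step is to eliminate the control from the cost by exact differentials, as in the theory of most rapid approach paths \cite{spence}. What remains is a Lagrangian that is strictly concave in the velocity. It forces the state to travel as fast as possible between two turning points, and the fastest round trip has exactly two switches. General closed trajectories are reduced to such round trips by a cutting procedure modeled on rainflow counting in fatigue analysis \cite{rychlik}.

Section \ref{sec:model} introduces the model, and Section \ref{sec:prelim} collects the assumptions and some estimates that are uniform in time. In Section \ref{sec:study} we study the switching function and the closed trajectories. The main results are stated and proved in Section \ref{sec:main}, and discussed in Section \ref{sec:concl}. Two computations are deferred to the appendix.

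\section{A SIS model of a prison with returning inmates}\label{sec:model}

As in \cite{GRV}, the prison has constant size, and $x(t)$ is the proportion of infected inmates. The contact rate is $\beta>0$, the recovery rate is $\gamma>0$, and inmates are replaced at rate $\mu>0$. A fraction $u(t)\in[0,1]$ of the new inmates is screened, and screened inmates enter uninfected. If $p_I(t)$ is the prevalence among new inmates before screening, then $\dot x=(1-u)\mu p_I+f(x)$, where
\[
f(x):=Bx-Ax^2,\qquad A:=\beta,\qquad B:=\beta-\gamma-\mu .
\]

Suppose that a fraction $q$ of the new inmates are former inmates, who have spent an exponentially distributed time outside, with mean $1/\kappa$. The prevalence $y$ among them satisfies $\dot y=\kappa(x-y)$. The other new inmates contribute a constant $p$ to the prevalence, so that $p_I=p+qy$. Writing $h(y):=\mu(p+qy)$, we obtain for $z=(x,y)$ the system
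\begin{equation}\label{eq:sys}
\dot x=(1-u)h(y)+f(x),\qquad \dot y=\kappa(x-y).
\end{equation}

\begin{remark}
System \eqref{eq:sys} also covers infection and recovery at constant rates outside the prison. Indeed, suppose new inmates come from a community in which $\dot p_I=\nu(x-p_I)+\phi(1-p_I)-\gamma_c\,p_I$. This is \eqref{eq:sys} with $\kappa=\nu+\phi+\gamma_c$, $p=\phi/\kappa$ and $q=\nu/\kappa$.
\end{remark}

Let $C>0$ be the cost of screening, relative to that of infected inmates. For a horizon $T>0$ and an initial state $z_0$, the problem is
\begin{equation}\label{eq:problem}
V_T(z_0):=\min_{u}J_T(u;z_0),\qquad J_T(u;z_0):=\int_0^T\big(x(t)+Cu(t)\big)\,dt,
\end{equation}
over measurable $u:[0,T]\to[0,1]$. The minimum exists by Filippov's theorem \cite{clarke}. For $q=0$ this is the problem of \cite{GRV}, up to a rescaling of the control. For $q>0$, taking $C$ constant neglects the variation of treatment expenses with $p_I(t)$.

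\section{Assumptions and preliminaries}\label{sec:prelim}

The following assumptions hold throughout the paper.

\begin{assumption}
The basic reproduction number $\beta/(\gamma+\mu)$ exceeds one, that is, $B>0$.
\end{assumption}

\begin{assumption}
We have $\kappa>0$, $p>0$, $q\ge0$ and $p+q\le1$.
\end{assumption}

Let $r_1:=B/A$ and $G:=h+f$. Since $G(0)>0$, $G(r_1)>0$ and $G(1)<0$, we can write
\begin{equation}\label{eq:G}
G(x)=A(r_0-x)(x+\rho),\qquad r_1<r_0<1,\qquad \rho=\frac{\mu p}{Ar_0}>0 .
\end{equation}
Fix any $\varepsilon\in(0,r_1]$, and put
\[
\Omega:=[\varepsilon,1]\times[0,1],\qquad Q:=[r_1,r_0]^2\subseteq\Omega .
\]
Both rectangles are positively invariant under every control, as one checks on their sides. Initial states are taken in $\Omega$. A constant is called \emph{uniform} if it depends only on the parameters and on $\varepsilon$, and not on $T$, the control or the initial state.

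System \eqref{eq:sys} is cooperative. By the comparison principle \cite{angeli,smith}, both components of a solution are nondecreasing with respect to the initial state and to the function $h$, and nonincreasing with respect to the control.

The steady states in $Q$ are the points $(r,r)$, $r\in[r_1,r_0]$. Their coverage and their cost per unit time are
\[
U(r):=1+\frac{f(r)}{h(r)},\qquad W(r):=r+CU(r).
\]

\begin{lemma}\label{lem:steady}
The function $U$ is strictly concave and decreases from $1$ to $0$ on $[r_1,r_0]$. The minimum of $W$ is
\[
g_c:=\min\{r_0,\;r_1+C\},
\]
and it is not attained at an interior point. Under a constant control, all solutions in $Q$ converge to the corresponding steady state, uniformly in the initial state.
\end{lemma}

\begin{proof}
We have $U''=-2\mu^2p(Ap+Bq)/h^3<0$, $U\le1=U(r_1)$ and $U(r_0)=0$. This gives the claims on $U$ and $W$. Under a constant control, the vector field is componentwise nonnegative at $(r_1,r_1)$ and nonpositive at $(r_0,r_0)$. The solutions from these corners are therefore monotone \cite[Chapter 3]{smith}, and converge to the only steady state in $Q$. All other solutions in $Q$ lie between them.
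\end{proof}

The two extreme constant policies have the same long-run cost when $C$ equals
\[
C_*:=r_0-r_1 .
\]

To any control and trajectory on $[0,T]$, optimal or not, we associate the adjoint state
\begin{equation}\label{eq:adj}
\dot\lambda=-1-f'(x)\lambda-\kappa\eta,\qquad \dot\eta=-\mu q(1-u)\lambda+\kappa\eta,\qquad \lambda(T)=\eta(T)=0 .
\end{equation}

\begin{lemma}\label{lem:adj}
The functions $\lambda,\eta$ are nonnegative and uniformly bounded. There is a uniform constant $K$, independent of $C$, such that any two solutions $z,z'$ in $\Omega$ with the same control satisfy
\begin{equation}\label{eq:forget}
|J_T(u;z(0))-J_T(u;z'(0))|\le K,\qquad \int_0^T|z-z'|\,dt\le 2K+1/\kappa .
\end{equation}
\end{lemma}

\begin{proof}
In reversed time, \eqref{eq:adj} is cooperative with a nonnegative source, so $\lambda,\eta\ge0$. The function $\zeta:=x\lambda+(y+p)\eta$ satisfies
\[
\dot\zeta=-x+Ax^2\lambda+\kappa p\,\eta+(1-u)\mu p(1-q)\lambda\;\ge\;-1+d\zeta,\qquad d:=\min\{A\varepsilon,\kappa p/2\}.
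\]
Since $\zeta(T)=0$, we get $\zeta\le1/d$. Hence $\lambda\le1/(d\varepsilon)$ and $\eta\le1/(dp)$. The gradient of $J_T(u;\cdot)$ is $(\lambda(0),\eta(0))$, so the first estimate holds with $K$ the sum of these two bounds.

Both $z$ and $z'$ lie between the solutions $z^-\le z^+$ issued from $(\varepsilon,0)$ and $(1,1)$. The first estimate gives $\int(x^+-x^-)\le K$. Integrating the equation for $y$ then gives $\int(y^+-y^-)\le K+1/\kappa$.
\end{proof}

\begin{definition}
A \emph{cycle} is a solution of \eqref{eq:sys} in $Q$, with a measurable control on an interval $[0,\Pi]$, $\Pi>0$, such that $z(\Pi)=z(0)$. We extend it periodically and write $\mean{\cdot}$ for the mean over $[0,\Pi]$. The \emph{least mean cost} is
\[
g=g(C):=\inf_{\rm cycles}\mean{x+Cu}.
\]
\end{definition}

Steady states are cycles, so $g\le g_c$. By Brouwer's theorem, every control on $[0,T]$ generates a cycle with $\Pi=T$.

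\begin{lemma}\label{lem:g}
For all $z_0\in\Omega$, $T>0$ and $u$, we have $J_T(u;z_0)\ge gT-K$. If $u$ is constant, then $J_T(u;z_0)\ge g_cT-K$. Moreover,
\begin{equation}\label{eq:glim}
g=\lim_{T\to\infty}\frac{V_T(z_0)}{T}=\inf_{T,\,u}\frac{J_T(u;(r_0,r_0))}{T}.
\end{equation}
\end{lemma}

\begin{proof}
For the two lower bounds, use \eqref{eq:forget} to compare with a cycle generated by $u$, or with the steady state of $u$. Repeating the control of an almost optimal cycle and using \eqref{eq:forget} gives $\limsup V_T/T\le g$, hence the limit. Finally, the solution from $(r_0,r_0)$ lies above any cycle with the same control, so its cost is at least $gT$.
\end{proof}

\section{Study of the optimal control problem}\label{sec:study}

\subsection{The switching function}

In \cite{GRV}, singular arcs are excluded by the generalized Legendre--Clebsch condition \cite{goh}. The next result uses a second-order variation of the same kind at every zero of the switching function.

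\begin{proposition}\label{prop:dwell}
There is a uniform constant $\tau_->0$ such that every solution of \eqref{eq:problem} is bang-bang, with consecutive switching times at least $\tau_-$ apart.
\end{proposition}

\begin{proof}
Let $u$ be optimal and $\psi:=C-h(y)\lambda$. The endpoint is free, so the Pontryagin Maximum Principle \cite{clarke} gives $u=0$ a.e.\ on $\{\psi>0\}$ and $u=1$ a.e.\ on $\{\psi<0\}$. The derivative
\[
\dot\psi=-\mu q\kappa(x-y)\lambda+h(y)\big(1+f'(x)\lambda+\kappa\eta\big)
\]
is uniformly Lipschitz, by Lemma \ref{lem:adj}. By Rolle's theorem, it suffices to bound $|\dot\psi|$ from below by a uniform positive constant at the zeros of $\psi$.

Let $\tilde u$ be another control, with trajectory $\tilde z$ from the same initial state, and write $\Delta u=\tilde u-u$, and so on. Since $f$ is quadratic,
\[
\frac{d}{dt}(\lambda\Delta x+\eta\Delta y)=-\Delta x-\lambda\big(h(y)\Delta u+\mu q\,\Delta u\,\Delta y+A(\Delta x)^2\big).
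\]
Integration gives
\begin{equation}\label{eq:incr}
0\le\Delta J_T=\int_0^T\big(\psi\,\Delta u-\mu q\lambda\,\Delta u\,\Delta y-A\lambda(\Delta x)^2\big)\,dt .
\end{equation}

Suppose $\psi(t_0)=0$. Then $\lambda(t_0)\ge C/\mu$, because $h\le\mu$. As $\lambda$ is uniformly Lipschitz and $\lambda(T)=0$, there is a uniform $\tau>0$ such that $t_0+\tau\le T$ and $\lambda\ge C/(2\mu)$ on $[t_0,t_0+\tau]$. For $0<\ell<\tau/2$, replace $u$ on $I=[t_0,t_0+\ell]$ by the constant $0$ or $1$, chosen so that $|\int_I\Delta u|\ge\ell/2$. On $I$ we have $\Delta x=O(\ell)$ and $\Delta y=O(\ell^2)$, and
\[
|\Delta x(t_0+\ell)|\ge\mu p\,\ell/2-O(\ell^2).
\]
By comparison, $\Delta x$ and $\Delta y$ keep one and the same sign. After $I$, the derivative of $\Delta x$ is $\mu q(1-u)\Delta y+(B-A(x+\tilde x))\Delta x$, so that $\frac{d}{dt}|\Delta x|\ge-2A|\Delta x|$. Integrating over $[t_0+\tau/2,t_0+\tau]$, we obtain $\int_0^TA\lambda(\Delta x)^2\ge c\ell^2-O(\ell^3)$, with a uniform $c>0$. Thus \eqref{eq:incr} yields
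\[
0\le\big(\tfrac12|\dot\psi(t_0)|-c\big)\ell^2+O(\ell^3).
\]
Letting $\ell\to0$ gives $|\dot\psi(t_0)|\ge2c$.
\end{proof}

\subsection{Closed curves in the phase plane}

We now use the coordinates $(y,v)$, where $v:=\dot y=\kappa(x-y)$. Then
\[
\dot v=F_u(y,v):=\kappa\big[(1-u)h(y)+f(y+v/\kappa)-v\big],\qquad F_1\le F_u\le F_0 .
\]
For $r_1<y<r_0$ we have
\begin{equation}\label{eq:signs}
F_0(y,0)=\kappa G(y)>0,\qquad F_1(y,0)=\kappa f(y)<0 .
\end{equation}

\begin{remark}\label{rem:zeros}
On a cycle, $y(t)=\int_0^\infty\kappa e^{-\kappa s}x(t-s)\,ds$. Hence $r_1<y<r_0$ on every nonconstant cycle. By \eqref{eq:signs}, on an arc of such a cycle with $u\equiv0$, the velocity $v$ has at most one zero, and it is increasing there. The same holds for $u\equiv1$, with $v$ decreasing at the zero.
\end{remark}

\begin{lemma}\label{lem:lagr}
On every cycle,
\[
\mean{x+Cu}=\mean{W(y)-m(y)v^2},\qquad m(y):=\frac{C}{\kappa^2}\left(\frac{A}{h(y)}+\frac{\mu q\kappa}{h(y)^2}\right)>0 .
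\]
\end{lemma}

\begin{proof}
Every term of the form $\varphi(y)v$ has zero mean. We have $x=y+v/\kappa$ and $u=1+(f(x)-\dot x)/h(y)$, with $f(x)=f(y)+f'(y)v/\kappa-Av^2/\kappa^2$. Integration by parts gives
\[
\mean{\dot x/h(y)}=\mean{\mu q\,xv/h(y)^2}=\mean{\mu q\,v^2/(\kappa h(y)^2)}.
\]
Substituting these expressions proves the formula.
\end{proof}

The next lemma constructs the fastest cycle between two given levels of $y$.

\begin{lemma}\label{lem:lens}
Let $r_1<a<b<r_0$. There is a cycle $\mathcal L(a,b)$, which we call a \emph{lens}, with the following properties.
\begin{enumerate}
\item In one period, $y$ rises from $a$ to $b$ and falls back to $a$, with speeds $S_+(y)$ and $S_-(y)$ that are positive on $(a,b)$. The control switches once from $0$ to $1$, where $v>0$, and once from $1$ to $0$, where $v<0$.
\item Every cycle with $a\le y\le b$ satisfies $-S_-(y)\le v\le S_+(y)$.
\end{enumerate}
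\end{lemma}

\begin{proof}
On a time interval where $v$ has a fixed sign $\pm$, the quantity $E=v^2$ is a function of $y$, and
\begin{equation}\label{eq:E}
E'(y)=2F_u\big(y,\pm\sqrt{E}\big)\quad\text{a.e.}
\end{equation}

1. By \eqref{eq:signs}, the orbit of $u\equiv0$ through $(y,v)=(a,0)$ has two branches $v=\pm P_\pm(y)$, with $P_\pm^2\sim2\kappa G(a)(y-a)$ as $y\searrow a$. They extend to $(a,b]$ and stay positive there. Indeed, the right-hand side of \eqref{eq:E} grows at most linearly in $E$, and it is positive for small $E$. Likewise, the orbit of $u\equiv1$ through $(b,0)$ has branches $v=\pm R_\pm(y)$, with $R_\pm>0$ on $[a,b)$ and $R_\pm^2\sim2\kappa|f(b)|(b-y)$.

The function $P_\pm^2-R_\pm^2$ is negative at $a$ and positive at $b$. At any zero, its derivative is $2(F_0-F_1)=2\kappa h>0$. It therefore has a unique zero $c_\pm$. Starting from $(a,0)$, use $u=0$ until $y=c_+$. Then use $u=1$ through $(b,0)$ until $y$ has fallen to $c_-$, and use $u=0$ back to $(a,0)$. This closed trajectory has speeds $S_\pm=\min\{P_\pm,R_\pm\}$. It starts in $Q$, so it stays in $Q$.

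2. Take a maximal time interval on which $v$ has the sign $\pm$. There $y$ sweeps an interval $(y_1,y_2)\subseteq(a,b)$, and $E(y_1)=E(y_2)=0$. Since $F_u\le F_0$ and $F_0$ is locally Lipschitz, there is a constant $M$ such that
\[
(E-P_\pm^2)'\le M\big|\sqrt E-P_\pm\big|\le\frac{M}{P_\pm}\,|E-P_\pm^2| .
\]
The function $1/P_\pm$ is integrable on $(a,b)$. Gronwall's inequality from $y_1$ gives $E\le P_\pm^2$. The same argument backwards from $y_2$, using $F_u\ge F_1$, gives $E\le R_\pm^2$.
\end{proof}

\begin{definition}
An \emph{oscillation} is a nonconstant cycle for which, after a time shift, $y$ is nondecreasing on $[0,t_1]$ and nonincreasing on $[t_1,\Pi]$, for some $t_1$.
\end{definition}

\begin{lemma}\label{lem:split}
Consider a nonconstant cycle whose control is bang-bang with finitely many switches. Its period can be cut into finitely many intervals, which can be regrouped and concatenated to form finitely many oscillations.
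\end{lemma}

\begin{proof}
By Remark \ref{rem:zeros}, $v$ has finitely many zeros per period. We prove the claim for all cycles with this property, by induction on the number $n$ of local maxima of $y$ per period. If $n=1$, the cycle is an oscillation.

Let $n\ge2$. Among the $2n$ maximal phases on which $y$ is monotone, choose one of least amplitude. Suppose it is a fall from $b$ to $a$; the case of a rise is symmetric. The preceding rise and the following rise both sweep $[a,b]$. Their speeds are continuous nonnegative functions of the level. The first vanishes at $b$ and the second at $a$, so they agree at some level in $[a,b]$. This gives times $t'<t''$, one in each rise, with $z(t')=z(t'')$.

The restriction to $[t',t'']$ is an oscillation. Removing it merges the two rises into one, and leaves a cycle with $n-1$ local maxima and finitely many zeros of $v$.
\end{proof}

\begin{proposition}\label{prop:compact}
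Suppose $g<g_c$. Every sequence of oscillations whose mean costs tend to $g$ has a subsequence that converges to a lens of mean cost $g$. Here the periods converge, and the trajectories converge locally uniformly after time shifts.
\end{proposition}

\begin{proof}
Since $W\ge g_c>g$, Lemma \ref{lem:lagr} shows that $\mean{v^2}$ is eventually bounded away from zero. On an oscillation, $|v|\le\kappa$ and $\int_0^\Pi|v|\le2$, so $\mean{v^2}\le2\kappa/\Pi$. Also $v$ vanishes somewhere and $|\dot v|\le M$ for a uniform $M$, so $\mean{v^2}\le M^2\Pi^2$. The periods therefore stay in a compact subset of $(0,\infty)$.

Shift time so that each rise starts at $0$. Along a subsequence, the periods and the durations of the rises converge, the trajectories converge locally uniformly, and the controls converge weakly-$*$. The dynamics and the cost are affine in $u$, so the limit is a cycle of mean cost $g$. It is nonconstant because $g<g_c$, hence it is an oscillation. By Remark \ref{rem:zeros}, the range $[a,b]$ of $y$ satisfies $r_1<a<b<r_0$.

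The critical values of the $C^1$ function $y$ form a null set. Every other level in $(a,b)$ is crossed once in each direction, with speeds $s_\pm(y)>0$. Put
\begin{equation}\label{eq:Lambda}
\Lambda(y,s):=\frac{W(y)-g}{s}-m(y)s,\qquad\text{so that }\ \partial_s\Lambda<0 .
\end{equation}
Lemma \ref{lem:lagr}, a change of variables and Lemma \ref{lem:lens} give
\begin{equation}\label{eq:dom}
0=\int_{\{v=0\}}(W(y)-g)\,dt+\sum_\pm\int_a^b\Lambda(y,s_\pm)\,dy\;\ge\;\sum_\pm\int_a^b\Lambda(y,S_\pm)\,dy=:\mathcal E(a,b),
\end{equation}
where the time integral is taken within one period. The quantity $\mathcal E(a,b)$ is the integral of $x+Cu-g$ over $\mathcal L(a,b)$, so it is nonnegative. Equality holds in \eqref{eq:dom}. Hence $\{v=0\}$ is a null set and $s_\pm=S_\pm$ a.e. By continuity, $\dot y=S_+(y)$ throughout the rise and $\dot y=-S_-(y)$ throughout the fall, with no waiting at $a$ or $b$. The limit is therefore $\mathcal L(a,b)$.
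\end{proof}

\section{Optimal regimes and long horizons}\label{sec:main}

We call a maximal interval with $u=1$ a \emph{campaign}, and a maximal interval with $u=0$ a \emph{pause}. A lens is \emph{optimal} if its mean cost is $g$. We state the three main results, and prove them after two lemmas.

\begin{theorem}\label{thm:long}
There are costs $C_\pm$ with
\[
\frac{h(r_1)}{Ar_0}\le C_-\le C_*\le C_+\le2C_*,
\]
where either $C_-=C_*=C_+$ or $C_-<C_*<C_+$, such that the following holds.
\begin{enumerate}
\item If $C\le C_-$, then $g=r_1+C$, the cost of permanent screening. If $C\ge C_+$, then $g=r_0$, the cost of no screening.
\item If $C_-<C<C_+$, then $g<g_c$, and the set of optimal lenses is nonempty and finite. The periodic control $u^*$ of an optimal lens has one campaign per period, and $J_T(u^*;z_0)-V_T(z_0)$ is bounded over all $T>0$ and $z_0\in\Omega$.
\item In all cases $g\ge\frac34g_c$. No larger constant is valid for all admissible parameters.
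\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:when}
\begin{enumerate}
\item If $\kappa p\le q\beta r_0r_1$, then $C_-<C_+$. If $\kappa p\ge q\beta r_0^2$, then $C_-=C_+$.
\item Fix $\beta,\gamma,\mu,\kappa$ and $\bar p_I\in(0,1]$. Let $r_0$ be the positive root of $\mu\bar p_I+f$, and suppose $\bar p_I\le r_0$. For $\theta\in[0,1)$, take
\[
p=(1-\theta)\bar p_I,\qquad q=\theta\bar p_I/r_0 .
\]
There is $\theta^*$ such that $C_-<C_+$ if and only if $\theta>\theta^*$, and
\[
\frac{\kappa}{\kappa+\beta r_0}\le\theta^*<\frac{\kappa}{\kappa+\beta r_1}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:finite}
Let $u$ be a solution of \eqref{eq:problem} with $z_0\in\Omega$, let $z$ be its trajectory, and let $N$ be its number of switches.
\begin{enumerate}
\item If $C\notin[C_-,C_+]$, then $N$ is bounded by a uniform constant.
\item If $C\in(C_-,C_+)$, there is a uniform $\tau_+$ that bounds the length of every campaign and every pause. Consequently,
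\[
T/\tau_+-1\le N\le T/\tau_-+1 .
\]
Let $\Gamma$ be the union of the orbits of the optimal lenses. For each $\alpha>0$, the measure of $\{t\in[0,T]:\operatorname{dist}(z(t),\Gamma)>\alpha\}$ is bounded independently of $T$, $z_0$ and the optimal control $u$.
\end{enumerate}
\end{theorem}

The first lemma limits what any time-dependent policy can achieve.

\begin{lemma}\label{lem:means}
On every cycle, the means $\bar x=\mean x$ and $\bar u=\mean u$ satisfy
\[
\bar x-r_1\ge(1-\bar u)\frac{h(r_1)}{Ar_0},\qquad\qquad \bar x-r_1\ge(1-\bar u)^2\,C_* .
\]
\end{lemma}

\begin{proof}
Dividing the equation for $x$ by $x$ and averaging, we get
\begin{equation}\label{eq:damage}
A(\bar x-r_1)=\mean{(1-u)h(y)/x},
\end{equation}
which gives the first inequality. Next, $\mean y=\bar x$ and $\mean{x/h(y)}=\mean{y/h(y)}$, because $x-y=v/\kappa$. The function $y/h(y)$ is concave, so $\mean{x/h(y)}\le\bar x/h(\bar x)$. By the Cauchy--Schwarz inequality and $(1-u)^2\le1-u$,
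\[
(1-\bar u)^2\le\mean{(1-u)h(y)/x}\,\mean{x/h(y)}\le\frac{A(\bar x-r_1)\bar x}{h(\bar x)}=1-U(\bar x).
\]
Finally, $1-U(\bar x)\le(\bar x-r_1)/C_*$, since $U$ is concave with $U(r_1)=1$ and $U(r_0)=0$.
\end{proof}

The second lemma compares a cycle with the constant policies at the cost $C_*$.

\begin{lemma}\label{lem:excess}
Consider a cycle with one campaign and one pause, in which the pause goes from $(x_s,y_s)$ to $(x_\sigma,y_\sigma)$. Then $x_s\le x_\sigma$, and
\begin{equation}\label{eq:excess}
A\int_0^\Pi(x+C_*u-r_0)\,dt=\int_{x_s}^{x_\sigma}\frac{\rho\,d\xi}{\xi(\xi+\rho)}-\frac{\mu q}{\kappa}\int_{\rm pause}\frac{\dot y}{x+\rho}\,dt .
\end{equation}
\end{lemma}

\begin{proof}
During the campaign, $\dot x=f(x)\le0$ and $A(x+C_*-r_0)=-\dot x/x$. This part contributes $\log(x_\sigma/x_s)$. During the pause, $\dot x=G(x)-\mu q\dot y/\kappa$. By \eqref{eq:G}, this reads
\[
A(x-r_0)=-\frac{\dot x+\mu q\dot y/\kappa}{x+\rho}.
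\]
Adding the two contributions gives \eqref{eq:excess}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}]
The function $g(C)$ is an infimum of affine functions with slopes in $[0,1]$. It is thus continuous and nondecreasing, and $g(C)-C$ is nonincreasing. The first inequality of Lemma \ref{lem:means} gives $g=r_1+C$ for $C\le h(r_1)/(Ar_0)$. The second gives
\begin{equation}\label{eq:lower}
g\ge r_1+\min_{0\le s\le1}\big[(1-s)^2C_*+sC\big],
\end{equation}
so $g=r_0$ for $C\ge2C_*$. Since $g\le g_c$, the sets $\{C:g=r_1+C\}$ and $\{C:g=r_0\}$ are intervals $(0,C_-]$ and $[C_+,\infty)$, with the stated bounds, and $g<g_c$ exactly between them. The cost $C_*$ belongs to both intervals or to neither. This proves the dichotomy and point 1.

Suppose $g<g_c$. Take an optimal control on $[0,T]$ and a cycle that it generates. By \eqref{eq:forget} and \eqref{eq:glim}, the mean cost of this cycle tends to $g$ as $T\to\infty$. In particular, the cycle is nonconstant for large $T$. By Proposition \ref{prop:dwell} and Lemma \ref{lem:split}, it splits into oscillations, and one of them has mean cost no larger than that of the whole cycle. Proposition \ref{prop:compact} now provides an optimal lens.

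Let $\Pi$ be its period and $K_1:=K+g\Pi$. The running cost is positive, so \eqref{eq:forget} gives
\begin{equation}\label{eq:upper}
J_T(u^*;z_0)\le gT+K_1\qquad\text{for all }T>0,\ z_0\in\Omega .
\end{equation}
On the other hand, $V_T(z_0)\ge gT-K$. The finiteness of the set of optimal lenses is shown in Appendix \ref{app:finite}. This proves point 2.

Since $(1-s)^2+s\ge\frac34$, inequality \eqref{eq:lower} gives $g\ge r_1+\frac34\min\{C,C_*\}\ge\frac34g_c$. Sharpness is shown in Appendix \ref{app:sharp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:when}]
By Theorem \ref{thm:long}, $C_-<C_+$ if and only if $g(C_*)<r_0$.

Suppose $\kappa p\ge q\beta r_0^2$, that is, $\rho/r_0\ge\mu q/\kappa$. Consider any lens. Its switching points satisfy $x_s<y_s$ and $x_\sigma>y_\sigma$. Since $\dot y$ has the sign of $x-y$,
\[
\int_{\rm pause}\frac{\dot y\,dt}{x+\rho}\le\int_{\rm pause}\frac{\dot y\,dt}{y+\rho}=\log\frac{y_\sigma+\rho}{y_s+\rho}\le\int_{x_s}^{x_\sigma}\frac{d\xi}{\xi+\rho}.
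\]
The right-hand side of \eqref{eq:excess} is then at least
\[
\int_{x_s}^{x_\sigma}\Big(\frac\rho\xi-\frac{\mu q}{\kappa}\Big)\frac{d\xi}{\xi+\rho}\ge0 .
\]
No lens has mean cost below $r_0$, so $g(C_*)=r_0$ by point 2 of Theorem \ref{thm:long}.

Suppose now $\kappa p\le q\beta r_0r_1$, that is, $\rho/r_1\le\mu q/\kappa$. Take a cycle generated by a campaign and a pause, each of length $L$. By Lemma \ref{lem:steady}, $(x_s,y_s)\to(r_1,r_1)$ and $(x_\sigma,y_\sigma)\to(r_0,r_0)$ as $L\to\infty$. The first integral on the right of \eqref{eq:excess} tends to
\[
\int_{r_1}^{r_0}\frac{\rho}{\xi^2}\,\frac{\xi}{\xi+\rho}\,d\xi<\frac{\rho\,r_0}{r_0+\rho}\int_{r_1}^{r_0}\frac{d\xi}{\xi^2}=\frac{\rho}{r_1}\,\frac{C_*}{r_0+\rho}.
\]
By Remark \ref{rem:zeros}, during the pause $y$ first decreases, by at most $y_s-r_1$, and then increases, by at least $y_\sigma-y_s$. Hence
\[
\int_{\rm pause}\frac{\dot y\,dt}{x+\rho}\ge\frac{y_\sigma-y_s}{r_0+\rho}-\frac{y_s-r_1}{r_1+\rho}\longrightarrow\frac{C_*}{r_0+\rho}.
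\]
Thus \eqref{eq:excess} is negative for large $L$, and $g(C_*)<r_0$. This proves point 1.

In point 2, the condition $\bar p_I\le r_0$ ensures $p+q\le1$. We have $h(y)=\mu\bar p_I\,[1-\theta(1-y/r_0)]$. Therefore $r_0$, $r_1$, $Q$ and $C_*$ do not depend on $\theta$, and $h$ is nonincreasing in $\theta$ on $Q$. For fixed $T$ and $u$, the cost $J_T(u;(r_0,r_0))$ is continuous in $\theta$, and nonincreasing by comparison. By \eqref{eq:glim}, the set $\{\theta:g(C_*)<r_0\}$ is open in $[0,1)$, and it contains every larger value whenever it contains a given one. By point 1, it contains $\kappa/(\kappa+\beta r_1)$ and does not contain $\kappa/(\kappa+\beta r_0)$. It is thus an interval $(\theta^*,1)$ with the stated bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
1. Let $C>C_+$. Apply Lemma \ref{lem:g} with the cost $C_+$, and compare $u$ with the control $0$. This gives
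\[
r_0T-K+(C-C_+)\int_0^Tu\,dt\le J_T(u;z_0)\le r_0T+K .
\]
The campaigns therefore last at most $2K/(C-C_+)$ in total. If $C<C_-$, the same argument with $C_-$ and the control $1$ bounds the total length of the pauses by $2K/(C_--C)$. In both cases Proposition \ref{prop:dwell} bounds $N$.

2. Suppose $u$ is constant on an interval of length $L$. By Lemma \ref{lem:g}, its cost there is at least $g_cL-K$. Replace $u$ by $u^*$ on that interval only. By \eqref{eq:upper}, the cost there becomes at most $gL+K_1$, and by \eqref{eq:forget} the later cost changes by at most $K$. Optimality gives
\[
L\le\tau_+:=\frac{K_1+2K}{g_c-g}.
\]
The bounds on $N$ follow from this and Proposition \ref{prop:dwell}.

For the last claim we may assume $T>\tau_+$. By Proposition \ref{prop:compact}, there is $\delta>0$ such that every oscillation of mean cost at most $g+\delta$ stays within $\alpha/2$ of $\Gamma$. Let $\hat z$ be a cycle generated by $u$. Its cost is at most $gT+K_1+K<g_cT$, so it is nonconstant, and it splits into oscillations. Each of them has mean cost at least $g$. Those of mean cost above $g+\delta$ therefore last at most $(K_1+K)/\delta$ in total. Finally, by \eqref{eq:forget}, $|z-\hat z|>\alpha/2$ on a set of measure at most $2(2K+1/\kappa)/\alpha$.
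\end{proof}

\begin{remark}
Take $\beta=2$, $\gamma=\mu=1/2$, $\kappa=1$ and $\bar p_I=0.24$. Then $r_1=0.5$, $r_0=0.6$ and $5/11\le\theta^*<1/2$. The value $\theta=1/2$ corresponds to $q=0.2$. So, if one new inmate in five is a former inmate, periodic campaigns beat every constant coverage for $C$ near $0.1$. In general, the two bounds on $\theta^*$ both tend to $\kappa/(\kappa+B)$ as $\bar p_I\to0$.
\end{remark}

\section{Conclusions}\label{sec:concl}

When former inmates return, optimal screening remains an all-or-nothing decision at each instant, but the bound of two switches is lost. In the long run one of three policies is optimal: (i) permanent screening, if $C\le C_-$; (ii) periodic campaigns, if $C_-<C<C_+$; (iii) no screening, if $C\ge C_+$. In case (ii), it suffices to minimize the mean cost over the two turning points of a lens.

Identity \eqref{eq:damage} suggests why pauses can pay. The long-run damage of one unscreened unit of time is $h(y)/(Ax)$. After a campaign, the prevalence $x$ inside rebounds before the prevalence $y$ among returning inmates does. For a while, this damage can be lower than in the unscreened steady state.

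We have not determined whether the optimal lens is unique, nor how the number of switches behaves at the critical costs $C_\pm$. The planar arguments rely on exponential return times, and other distributions would require different methods.

\begin{thebibliography}{99}

\bibitem{angeli} {\sc D.~Angeli and E.~D. Sontag}, {\em Monotone control systems}, IEEE Trans. Automat. Control, 48 (2003), pp.~1684--1698.

\bibitem{AB} {\sc Z.~Artstein and I.~Bright}, {\em Periodic optimization suffices for infinite horizon planar optimal control}, SIAM J. Control Optim., 48 (2010), pp.~4963--4986.

\bibitem{BRT} {\sc T.~Bayen, A.~Rapaport, and F.-Z. Tani}, {\em Optimal periodic control for scalar dynamics under integral constraint on the input}, Math. Control Relat. Fields, 10 (2020), pp.~547--571.

\bibitem{bittanti} {\sc S.~Bittanti, G.~Fronza, and G.~Guardabassi}, {\em Periodic control: a frequency domain approach}, IEEE Trans. Automat. Control, 18 (1973), pp.~33--38.

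\bibitem{ching} {\sc W.-K. Ching, Y.~Cong, Z.-J. Bai, and T.-W. Ng}, {\em On optimal screening and quarantining policy in a network of prisons}, Commun. Inf. Syst., 7 (2007), pp.~313--336.

\bibitem{clarke} {\sc F.~Clarke}, {\em Functional Analysis, Calculus of Variations and Optimal Control}, Springer, 2013.

\bibitem{colonius} {\sc F.~Colonius and W.~Kliemann}, {\em Infinite time optimal control and periodicity}, Appl. Math. Optim., 20 (1989), pp.~113--130.

\bibitem{GRV} {\sc P.~Gajardo, V.~Riquelme, and D.~Vicencio}, {\em Optimal control of diseases in prison populations through screening policies of new inmates}, arXiv:2011.00293, 2020.

\bibitem{gani} {\sc J.~Gani, S.~Yakowitz, and M.~Blount}, {\em The spread and quarantine of HIV infection in a prison system}, SIAM J. Appl. Math., 57 (1997), pp.~1510--1530.

\bibitem{goh} {\sc B.~S. Goh}, {\em Necessary conditions for singular extremals involving multiple control variables}, SIAM J. Control, 4 (1966), pp.~716--731.

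\bibitem{GR} {\sc T.~Guilmeau and A.~Rapaport}, {\em Singular arcs in optimal periodic control problems with scalar dynamics and integral input constraint}, J. Optim. Theory Appl., 195 (2022), pp.~548--574.

\bibitem{mabud} {\sc T.~S. Mabud et al.}, {\em Evaluating strategies for control of tuberculosis in prisons and prevention of spillover into communities: an observational and modeling study from Brazil}, PLoS Med., 16 (2019), e1002737.

\bibitem{ndeffo} {\sc M.~L. Ndeffo-Mbah, V.~S. Vigliotti, L.~A. Skrip, K.~Dolan, and A.~P. Galvani}, {\em Dynamic models of infectious disease transmission in prisons and the general population}, Epidemiol. Rev., 40 (2018), pp.~40--57.

\bibitem{rychlik} {\sc I.~Rychlik}, {\em A new definition of the rainflow cycle counting method}, Int. J. Fatigue, 9 (1987), pp.~119--121.

\bibitem{samuelson} {\sc P.~A. Samuelson}, {\em The periodic turnpike theorem}, Nonlinear Anal., 1 (1976), pp.~3--13.

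\bibitem{smith} {\sc H.~L. Smith}, {\em Monotone Dynamical Systems}, American Mathematical Society, 1995.

\bibitem{spence} {\sc M.~Spence and D.~Starrett}, {\em Most rapid approach paths in accumulation problems}, Internat. Econom. Rev., 16 (1975), pp.~388--403.

\bibitem{zanon} {\sc M.~Zanon, L.~Gr\"une, and M.~Diehl}, {\em Periodic optimal control, dissipativity and MPC}, IEEE Trans. Automat. Control, 62 (2017), pp.~2943--2949.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Finiteness of the set of optimal lenses}\label{app:finite}

Suppose $g<g_c$. Optimal lenses correspond to the zero set $Z$ of the nonnegative function $\mathcal E$ in \eqref{eq:dom}, defined on the open triangle $r_1<a<b<r_0$. By Proposition \ref{prop:compact}, $Z$ is compact.

Write $P_\pm(y;a)$ and $R_\pm(y;b)$ for the branches in the proof of Lemma \ref{lem:lens}. For $a<c<b$, put
\[
\Phi_\pm(a,c):=\int_a^c\Lambda(y,P_\pm(y;a))\,dy,\qquad \Psi_\pm(c,b):=\int_c^b\Lambda(y,R_\pm(y;b))\,dy .
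\]
These are time integrals of analytic functions along analytic flows, up to a transversal crossing of the level $c$. They are therefore real analytic, as are $P_\pm(c;a)$ and $R_\pm(c;b)$. By the implicit function theorem, the switching levels $c_\pm(a,b)$ are analytic, with $\partial_bc_\pm=\partial_b(R_\pm^2)/(2\kappa h(c_\pm))$. Hence
\[
\mathcal E(a,b)=\sum_\pm\big[\Phi_\pm(a,c_\pm)+\Psi_\pm(c_\pm,b)\big]
\]
is analytic.

For the flow of $u\equiv0$ from $(a,0)$, the Jacobian determinant $\partial(y,v)/\partial(t,a)$ equals $-\kappa G(a)<0$ at $t=0$. It keeps its sign by Liouville's formula, and on the two branches it equals $\frac12\partial_a(P_\pm^2)$. Thus $\partial_aP_\pm<0$. In the same way, $-\kappa f(b)>0$ gives $\partial_bR_\pm>0$, and so $\partial_bc_\pm>0$.

Since $P_\pm=R_\pm$ at $c_\pm$, the derivative $\partial_c(\Phi_\pm+\Psi_\pm)$ vanishes there. It follows that $\partial_a\mathcal E=\sum_\pm\partial_a\Phi_\pm(a,c_\pm)$, and, by \eqref{eq:Lambda},
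\[
\partial_b\partial_a\mathcal E=\sum_\pm\partial_s\Lambda(c_\pm,P_\pm)\;\partial_aP_\pm\;\partial_bc_\pm>0 .
\]

At a point of $Z$, the Hessian of $\mathcal E$ is positive semidefinite and has a nonzero off-diagonal entry, so $\partial_b^2\mathcal E>0$. Near that point, $Z$ is contained in $\{\partial_b\mathcal E=0\}$, which is the graph of an analytic function $b(a)$. If the point is an accumulation point of $Z$, then $\mathcal E(a,b(a))$ vanishes identically, and the whole local graph consists of accumulation points. The compact set of accumulation points of $Z$ thus has no point of maximal $a$, so it is empty. Hence $Z$ is finite.

\subsection{Sharpness of the constant $3/4$}\label{app:sharp}

Fix $\mu,\gamma>0$ and $q\in(0,1)$. For small $\omega>0$, take $B=p=\omega$, $\kappa=\omega^2$ and $C=C_*$. As $\omega\to0$, we have $A\to\gamma+\mu$ and $r_1\to0$, while $C_*$ and $g_c=r_0$ tend to $r_*:=\mu q/(\gamma+\mu)$.

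Consider a cycle with one pause and one campaign, each of length $1/\omega$. Let $X_0$ and $X_1$ be the means of $x$ over the pause and over the campaign, so that $\bar x=(X_0+X_1)/2$. Since $|\dot y|\le\omega^2$ and $\mean y=\bar x$, we have $y\le\bar x+2\omega$. Averaging the equation for $x$ over each phase and using the concavity of $f$, we obtain
\[
-f(X_1)\le\omega,\qquad -f(X_0)\le h(\bar x+2\omega)+\omega .
\]
Every limit point of $(X_0,X_1)$ therefore satisfies $X_1=0$ and $(\gamma+\mu)X_0^2\le\mu qX_0/2$, whence $X_0\le r_*/2$. Consequently,
\[
\limsup_{\omega\to0}g\le\limsup_{\omega\to0}\big(\bar x+C_*/2\big)\le\tfrac34r_* .
\]
Together with $g\ge\frac34g_c$, this gives $g/g_c\to3/4$.

\end{document}
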